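# WHEN CAN A RANDOMLY TRIMMED SAMPLE BE STUDENTIZED AS IF IT WERE COMPLETE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether one can delete a positive fraction of a sample and still use the ordinary Student or Hotelling statistic of the remaining observations for the population mean. We allow every translation equivariant rule that keeps the observations in a random convex set, with the kept and deleted fractions bounded away from zero. For a law on $\mathbb R^d$ with a density and finite second moments, we prove that some such rule makes the statistic asymptotically standard normal if and only if the law is not a normal law in dimension one or two. The rule may depend on the law, but a single rule serves all the centrally symmetric, non-exceptional laws in this class. In the two exceptional cases, every such rule undercovers asymptotically at every confidence level. The proof rests on a covariance inequality for the Gaussian measure of centered convex sets in the plane.

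**Keywords:** trimmed means; studentization; Gaussian measure; characterization of the normal law

**2010 MR Subject Classification:** 60F05; 62E20; 62E10; 52A40

## 1 Introduction

A common response to outliers is to discard them and analyze the rest as a complete sample. The reported standard error then ignores the fact that the data chose the trimming levels. Tukey and McLaughlin [3] corrected it for the classical trimmed mean, and Chen and Giné [2] found the asymptotic variance for general random levels. Bakker and Wicherts [4] showed by simulation that common deletion rules inflate the size of the $t$-test. Chen and Bien [5] showed that the practice can fail in regression and corrected it by selective inference.

Luo, Ma, Ma and Zhou [1] gave a condition under which no correction is needed. If the levels $a_n<b_n$ satisfy

(LS) $\quad\sqrt n(a_n-a)=o_p(1)$ and $\sqrt n(b_n-b)=o_p(1)$,

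then, under mild conditions on the density at $a$ and $b$, the ordinary $t$-statistic of the kept data, centered at $E(X\mid a\le X\le b)$, is asymptotically standard normal. Their example concerns the mean $EX$ and deletes only $o(\sqrt n)$ points. Oliveira, Orenstein and Rico [6] give finite-sample results for trimming by order statistics.

Condition (LS) is severe. For a normal sample and a translation equivariant level, $a_n-\bar X_n$ is independent of $\bar X_n$, so (LS) cannot hold. But (LS) is only a sufficient condition, and this raises a question. *For which laws can an equivariant rule delete a positive fraction of the data and leave the uncorrected statistic valid for the mean?* The works above treat particular classes of rules, and we know of no result covering all rules.

We answer the question in every dimension, for convex trimming and for laws with a density and finite second moments. The answer is: all of them, except the normal laws on the line and in the plane (Theorem 3). The negative half assumes no convergence or linearization of the trimming region.

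The dimension enters as follows. Keeping a small ball of radius $r$ about the mean of a normal law gives a reported variance of order $r^{2-d}/n$. For $d\ge3$ this can be as large as the true variance. The plane is the critical case, and there the answer depends on a comparison of constants over all convex sets. We prove that, for the standard Gaussian measure $\gamma$ and every closed convex $K\ne\mathbb R^2$ with Gaussian barycenter at the origin,
$$\det \operatorname{Cov}(X\mid X\in K)<\gamma(K)^2. \tag{1.1}$$

General bounds for log-concave measures do not give (1.1). Even the sharp entropy bound announced in [13] gives it directly only when $E(|X|^2\mid X\in K)<2(2-\log 2\pi)\approx0.32$. Our proof combines Ball's convex bodies [9] and the extremal property of triangles [11] with a boundary estimate.

Section 2 contains the definitions and the results we quote. Section 3 proves (1.1) and treats the exceptional laws. Section 4 constructs valid rules for the other laws. These rules establish what is possible, and we make no robustness claim for them. Section 5 gives an explicit example.

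## 2 Definitions and Existing Results

Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with law $P$ and empirical measure $P_n$. We assume throughout:

(D) $P$ has a Lebesgue density and $E|X|^2<\infty$.

Write $\mu=EX$, $\Sigma=\operatorname{Cov}X$, $Y=X-\mu$ and $Y_i=X_i-\mu$. A *trimming rule* selects, for each $n$, a set $J_n\subset\{1,\dots,n\}$ depending measurably on $X_1,\dots,X_n$, such that:

(C) $J_n=\{i:X_i\in K_n\}$ for some convex set $K_n$.

(E) $J_n$ is unchanged when the same vector is added to all observations.

Put $p_n=|J_n|/n$ and
$$\theta_n=\frac1{|J_n|}\sum_{i\in J_n}X_i,\qquad \Sigma_n=\frac1{p_n|J_n|}\sum_{i\in J_n}(X_i-\theta_n)(X_i-\theta_n)^T,\qquad T_n=\sqrt n\,\Sigma_n^{-1/2}(\theta_n-\mu), \tag{2.1}$$
with $T_n=0$ when this is undefined. For $d=1$, $\Sigma_n$ is the studentizer $\sigma_n^2$ of [1]. In general, $|T_n|^2$ is Hotelling's statistic of the kept data, with divisor $|J_n|$ in the covariance matrix.

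We call a rule *proper* at $P$ if $\Pr\{\varepsilon\le p_n\le1-\varepsilon\}\to1$ for some $\varepsilon>0$. We call it *calibrated* at $P$ if $T_n\to N(0,I)$ in distribution.

Both (C) and (E) are needed to make the question nontrivial. Without (C), one could keep the first half of the sample. Without (E), one could keep a fixed interval centered at the mean of a normal law.

For a convex set $K$ with $p(K):=\Pr\{Y\in K\}>0$, define
$$V(K)=\operatorname{Cov}(Y\mid Y\in K)/p(K).$$
We call $K$ *balanced* if $p(K)>0$ and $E[YI_K(Y)]=0$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $F_d$ be the $\chi^2_d$ distribution function. The symbol $\succ$ denotes the positive definite order. For $P=\gamma$, the ball $K=\{|y|^2\le\lambda\}$ has
$$p(K)=F_d(\lambda),\qquad V(K)=v_d(\lambda)I,\qquad v_d(\lambda):=F_{d+2}(\lambda)/F_d(\lambda)^2. \tag{2.2}$$

We use three known results.

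**Lemma 1** (Ranga Rao [8]) If finite measures $\nu_n$ converge weakly to an absolutely continuous finite measure $\nu$, then $\nu_n(K)\to\nu(K)$ uniformly over convex Borel sets. Hence, under (D), for every polynomial $h$ of degree at most two,
$$\sup_{K\text{ convex}}\Big|\int_Kh\,d(P_n-P)\Big|\to0\quad\text{a.s.}$$

The second statement follows by applying the first to $h_\pm\,dP_n$.

**Lemma 2** (Ball [9]; see [10, Section 2.5] for functions that are not even) Let $g$ be integrable and log-concave with $g(0)=1$, and let $k>0$. The star-shaped set with radial function $\omega\mapsto\big(k\int_0^\infty s^{k-1}g(s\omega)\,ds\big)^{1/k}$ is convex.

**Lemma 3** (Campi, Colesanti and Gronchi [11]) The covariance matrix of the uniform law on a planar convex body of area $|M|$ has determinant at most $|M|^2/108$, the value for a triangle.

We also use Blaschke's selection theorem in the following form. Every sequence of convex sets has a subsequence whose indicators converge almost everywhere to the indicator of a closed convex set, possibly empty.

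## 3 Asymptotics of Studentized Trimmed Means under Normal Laws

We first prove (1.1). Until the end of the proof of Theorem 1, $K\ne\mathbb R^2$ is a closed convex set that is balanced for $\gamma$. Put
$$p=\gamma(K),\qquad C=p^{-1}\int_Kxx^Td\gamma,\qquad \tau=\tfrac12\operatorname{tr}C.$$

The origin is an interior point of $K$. Let $\rho(\omega)\in(0,\infty]$ be the radial function of $K$, and let $r=\min\rho<\infty$ and $t_0=r^2/2$. Define the following functions of the unit vector $\omega$:
$$t=\rho^2/2,\qquad u=1-e^{-t},\qquad G=1-(1+t)e^{-t}.$$
Here $te^{-t}=0$ when $t=\infty$. Writing $\langle\cdot\rangle$ for the average over the unit circle, polar coordinates give
$$p=\langle u\rangle,\qquad pC=2\langle G\,\omega\omega^T\rangle,\qquad p(1-\tau)=\langle te^{-t}\rangle. \tag{3.1}$$

Define $\beta$ by
$$\frac1{\beta(t)}=2\int_0^1e^{t(1-s^2)}ds=2\sum_{k\ge0}\frac{(2t)^k}{(2k+1)!!},$$
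so that $\beta(t_0)=r\phi(r)/(2\Phi(r)-1)$. The integral shows that $0<-\beta'\le\beta\le1/2$. Thus $\beta$ decreases and $t+\beta(t)$ increases. The sum is less than $1.515$ at $t=0.6$ and less than $1.6282$ at $t=0.7$, so
$$\beta(0.6)>0.33,\qquad \beta(0.7)>0.307. \tag{3.2}$$

The first step of the next proof, which compares a boundary integral with the inradius times the perimeter, is borrowed from Latała and Oleszkiewicz [12].

**Lemma 4** We have $1-\tau\ge\beta(t_0)$.

**Proof** After a rotation, $K\subset\{x_1\le r\}$. Let $[a(y),b(y)]$ be the chord of $K$ at height $x_2=y$, where $a(y)=-\infty$ is allowed. Integrals in $y$ run over the heights of nonempty chords. Since $K$ is balanced,
$$\int\phi(a(y))\phi(y)\,dy=\int\phi(b(y))\phi(y)\,dy.$$

The outer normal $\nu$ satisfies $x\cdot\nu\ge r\ge r|\nu_1|$ on $\partial K$. By the divergence theorem,
$$2p(1-\tau)=\int_K(2-|x|^2)\,d\gamma=\int_{\partial K}(x\cdot\nu)\,\phi(x_1)\phi(x_2)\,ds\ge 2r\int\phi(b(y))\phi(y)\,dy. \tag{3.3}$$

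For any $a\le b\le r$ we have
$$\int_a^b(1+x/r)\phi(x)\,dx\le(2\Phi(r)-1)\,\frac{\phi(b)}{\phi(r)}.$$
Indeed, if $b\le-r$, the left side is nonpositive. Otherwise $\phi(b)\ge\phi(r)$, and the left side is at most the integral over $[-r,r]$, which is $2\Phi(r)-1$.

Apply this to each chord and integrate against $\phi(y)\,dy$. The left side becomes $\int_K(1+x_1/r)\,d\gamma=p$. Combining the result with (3.3) proves the lemma. ∎

**Lemma 5** We have $p\sqrt{\det C}\le1.218\,\langle\sqrt G\rangle^2$.

**Proof** Put $m_k(\rho)=\big(k\int_0^\rho s^{k-1}e^{-s^2/2}ds\big)^{1/k}$. By Lemma 2 with $g=I_Ke^{-|x|^2/2}$, the function $m_4(\rho(\omega))=(8G)^{1/4}$ is the radial function of a convex body $M$. Let $b$ and $N$ be the mean and the second moment matrix of the uniform law on $M$. By (3.1),
$$|M|=\pi\sqrt8\,\langle\sqrt G\rangle,\qquad |M|\,N=2\pi pC. \tag{3.4}$$

We show that $M$ is nearly centered. The derivative
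$$(\log m_k)'(\rho)=\frac{e^{-\rho^2/2}}{\rho\int_0^1\exp(-\rho^2v^{2/k}/2)\,dv}$$
increases with $k$. Hence $(m_3/m_4)^3$ decreases from $1$ at $\rho=0$ to $3\sqrt{\pi/2}\,/\,8^{3/4}>0.79$ at $\rho=\infty$. Therefore
$$\Big|m_4^3-\frac2{1.79}m_3^3\Big|\le\delta\,m_4^3,\qquad\delta=0.118.$$

Since $K$ is balanced, $\langle m_3^3\,\omega\rangle=0$. So for every vector $h$,
$$|\langle m_4^3\,h\cdot\omega\rangle|\le\delta\langle m_4^3\,|h\cdot\omega|\rangle.$$
In Cartesian coordinates, followed by the Cauchy–Schwarz inequality, this gives
$$|h\cdot b|\le\frac{\delta}{|M|}\int_M|h\cdot y|\,dy\le\delta\,(h^TNh)^{1/2}.$$
Thus $b^TN^{-1}b\le\delta^2$, and Lemma 3 gives
$$(1-\delta^2)\det N\le\det(N-bb^T)\le|M|^2/108.$$
By (3.4), the lemma holds with the constant $4\pi/\sqrt{108(1-\delta^2)}<1.218$. ∎

**Theorem 1** Let $K\ne\mathbb R^2$ be a closed convex set in the plane with $\gamma(K)>0$ and $\int_Kx\,d\gamma=0$. Then $\det C<\gamma(K)^2$.

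**Proof** Suppose that $\sqrt{\det C}\ge p$. Since $1.218\times0.906^2<1$, Lemma 5 gives $\langle\sqrt G\rangle>0.906\,p$, that is,
$$\langle u-\sqrt G\rangle<0.094\,p. \tag{3.5}$$

Next we bound $t_0$. We have $\tau\ge\sqrt{\det C}\ge p$, so by (3.1),
$$p(1-\tau)\ge t_0\langle e^{-t}\rangle=t_0(1-p)\ge t_0(1-\tau).$$
Together with Lemma 4, this gives $t_0\le p\le\tau\le1-\beta(t_0)$. Since $t+\beta(t)$ increases and $0.7+\beta(0.7)>1$, we obtain $t_0<0.7$.

For $0<c<1/3$ and finite $t$, we have $u-cte^{-t}\ge0$ and
$$\begin{aligned}e^{2t}\big[(u-cte^{-t})^2-G\big]&=(1+ct)^2-e^t\big(1-(1-2c)t\big)\\&=t^2\Big[(1-c)^2-\frac12+\sum_{k\ge3}\frac{(1-2c)k-1}{k!}\,t^{k-2}\Big].\end{aligned}$$
All terms of the series are nonnegative. For $c=0.29$, the last bracket is positive for every $t\ge0$. For $c=0.308$ and $t\ge0.6$, the terms $k=3,4$ show that it is at least $-0.021136+0.0152+0.00804>0$. Hence
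$$u-\sqrt G\ge0.29\,te^{-t}\quad(t\ge0),\qquad u-\sqrt G\ge0.308\,te^{-t}\quad(t\ge0.6).$$
Both inequalities also hold at $t=\infty$.

By (3.1) and Lemma 4, $\langle te^{-t}\rangle\ge p\beta(t_0)$. We now use (3.2). If $t_0\le0.6$, then
$$\langle u-\sqrt G\rangle\ge0.29\times0.33\,p>0.095\,p.$$
If $0.6<t_0<0.7$, then $t\ge0.6$ in every direction, and
$$\langle u-\sqrt G\rangle\ge0.308\times0.307\,p>0.0945\,p.$$
Both cases contradict (3.5). ∎

Theorem 1 says that $\det V(K)<1$. Applied to a strip, it gives $V(K)<\gamma(K)$ for a balanced interval on the line. Thus, for $P=\gamma$ and $d\le2$,
$$\det V(K)<1\quad\text{for every balanced convex }K\text{ with }\gamma(K)<1. \tag{3.6}$$
We now pass from fixed sets to arbitrary rules.

**Theorem 2** Let $P$ be a nondegenerate normal law on $\mathbb R^d$ with $d\le2$. Consider a trimming rule with $\Pr\{p_n\ge\varepsilon\}\to1$ for some $\varepsilon>0$.

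(i) For each $\delta>0$ there is $\kappa=\kappa(\varepsilon,\delta)\in(0,1)$ such that, for every $q>0$,
$$\Pr\{|T_n|^2\le q\}\le F_d(q)-\big[F_d(q)-F_d(\kappa q)\big]\Pr\{p_n\le1-\delta\}+o(1).$$
In particular, a proper rule undercovers asymptotically at every level.

(ii) If $d=1$ and $p_n\to F_1(\lambda)$ in probability, with $0<\lambda<\infty$, then
$$\limsup_n\Pr\{T_n^2\le q\}\le F_1(q\,v_1(\lambda)).$$

(iii) The rule is calibrated if and only if $p_n\to1$ and $\sqrt n(\theta_n-\bar X_n)\to0$ in probability.

**Proof** Conditions (C), (E) and the value of $|T_n|^2$ are preserved by an affine change of coordinates. So for (i) and (ii) we may take $P=\gamma$.

Put $Z=\sqrt n\,\bar X_n$ and $\Delta_n=\sqrt n(\theta_n-\bar X_n)$. By (E), the statistics $p_n$, $\Sigma_n$ and $\Delta_n$ are functions of the residuals $X_i-\bar X_n$. The residuals are independent of $Z\sim N(0,I)$.

Let $\pi_n$ be the conditional probability of $\{|T_n|^2\le q\}$ given the residuals. On $\{p_n\ge\varepsilon\}$, for large $n$, the matrix $\Sigma_n$ is a.s. nonsingular and
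$$\pi_n=\gamma\{z:(z+\Delta_n)^T\Sigma_n^{-1}(z+\Delta_n)\le q\}\le F_d\big(q(\det\Sigma_n)^{1/d}\big). \tag{3.7}$$
The inequality holds because the centered ball has the largest Gaussian measure among sets of given volume.

Let $A_n=\{p_n\ge\varepsilon,\ |\Delta_n|\le n^{1/4}\}$. On $\{p_n\ge\varepsilon\}$,
$$\|\Sigma_n\|\le\varepsilon^{-2}n^{-1}\sum_i|X_i-\bar X_n|^2=O_p(1).$$
On $\{p_n\ge\varepsilon\}\setminus A_n$, the event $|T_n|^2\le q$ forces $|Z|\ge n^{1/4}-\sqrt{q\|\Sigma_n\|}$. Hence $\pi_nI_{A_n^c}\to0$ in probability.

Define
$$\mathcal C=\big\{\big(\gamma(K),(\det V(K))^{1/d}\big):K\text{ convex and balanced},\ \gamma(K)\ge\varepsilon\big\}.$$
This set is compact, by Blaschke's theorem and dominated convergence. We claim that
$$I_{A_n}\operatorname{dist}\big((p_n,(\det\Sigma_n)^{1/d}),\mathcal C\big)\to0\quad\text{a.s.} \tag{3.8}$$

Fix a sample sequence for which Lemma 1 holds, and a subsequence along which $A_n$ occurs. Pass to a further subsequence along which the sets $K_n$ converge to a convex set $K$. By Lemma 1, $p_n\to\gamma(K)\ge\varepsilon$, $\Sigma_n\to V(K)$, and $\theta_n$ tends to the Gaussian barycenter of $K$. But $|\theta_n|\le|\bar X_n|+n^{-1/4}\to0$, so $K$ is balanced. This proves (3.8).

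By (3.6), the second coordinate on $\mathcal C$ is at most $1$. By compactness, it is at most some $\kappa\in(0,1)$ where the first coordinate is at most $1-\delta/2$. Therefore (3.7) and (3.8) give
$$\pi_n\le F_d(q)-[F_d(q)-F_d(\kappa q)]\,I\{p_n\le1-\delta\}+o_p(1).$$
Taking expectations proves (i).

On the line, a balanced interval is symmetric about $0$. So $\mathcal C$ lies on the curve $\{(F_1(\lambda),v_1(\lambda)):0<\lambda\le\infty\}$, and (ii) follows in the same way.

For (iii), return to the original coordinates. By (i), calibration implies $p_n\to1$ in probability. Whenever $p_n\to1$, Lemma 1 gives $\Sigma_n\to\Sigma$ in probability. Calibration then means that $\sqrt n(\bar X_n-\mu)+\Delta_n\to N(0,\Sigma)$. The first summand has exactly this law and is independent of the second. By characteristic functions, the convergence is equivalent to $\Delta_n\to0$ in probability. ∎

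## 4 Construction of Calibrated Trimming Rules

The construction has three steps. We first move an ellipsoid until the mean of the kept data agrees with a prescribed estimator. We then build estimators with a prescribed asymptotic covariance. Finally, we choose the ellipsoid so that this covariance can be the reported one.

For a symmetric matrix $Q\succeq0$ and $z\in\mathbb R^d$, put
$$\ell_{Q,z}(y)=1+2z\cdot y-y^TQy,\qquad K(Q,z)=\{\ell_{Q,z}\ge0\},\qquad H(Q,z)=E\,\ell_{Q,z}(Y)_+.$$
The set $K(Q,z)$ is convex. It is an ellipsoid when $Q\succ0$.

**Lemma 6** Assume (D). The minimizers of $H(Q,\cdot)$ form a nonempty compact convex set $\mathcal Z(Q)$. The sets $K(Q,z)$, $z\in\mathcal Z(Q)$, coincide up to null sets for the law of $Y$; call any of them $K_Q$. Then $E[YI_{K_Q}(Y)]=0$, the function $p(K_Q)$ is continuous on $\{Q\succeq0\}$, and $V(K_Q)$ is continuous where $p(K_Q)>0$.

**Proof** The function $H$ is continuous, and it is convex in $z$. Since $EY=0$ and $\Sigma\succ0$, there is $c>0$ such that
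$$H(Q,z)\ge2E(z\cdot Y)_+-\operatorname{tr}(Q\Sigma)\ge c|z|-\operatorname{tr}(Q\Sigma).$$
This proves the first assertion.

The zero set of $\ell_{Q,z}$ is Lebesgue null. Hence $I_{K(Q,z)}(Y)$ is continuous in probability as a function of $(Q,z)$, and
$$\nabla_zH=2E[YI_{K(Q,z)}(Y)].$$
This gradient vanishes on $\mathcal Z(Q)$.

Let $z,z'\in\mathcal Z(Q)$. If $\ell_{Q,z}(Y)$ and $\ell_{Q,z'}(Y)$ had opposite signs with positive probability, then $H$ would be strictly smaller at the midpoint of $z$ and $z'$. So the two sets agree up to a null set.

Finally, let $Q_k\to Q$ and $z_k\in\mathcal Z(Q_k)$. The $z_k$ are bounded, and their limit points lie in $\mathcal Z(Q)$. The continuity assertions follow by dominated convergence. ∎

Given a translation equivariant estimator $\hat\mu_n$ and a translation invariant random matrix $Q_n\succ0$, put $Y_i^*=X_i-\hat\mu_n$ and
$$H_n(z)=\frac1n\sum_{i=1}^n\ell_{Q_n,z}(Y_i^*)_+.$$
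This function is convex, piecewise affine and nonnegative, so it attains its minimum. Let $z_n$ be the minimizer with the least value of $z^TQ_n^{-1}z$, and set
$$J_n=\{i:Y_i^*\in K(Q_n,z_n)\}. \tag{4.1}$$
This rule satisfies (C) and (E).

**Lemma 7** Assume (D). Suppose that $\hat\mu_n\to\mu$ and $Q_n\to Q\succ0$ in probability, and that $p(K_Q)>0$. Then, for the rule (4.1),
$$p_n=p(K_Q)+o_p(1),\qquad\Sigma_n=V(K_Q)+o_p(1),\qquad\theta_n=\hat\mu_n+O_p(1/n).$$

**Proof** For fixed $z$, we have $|\ell_{Q_n,z}(Y_i^*)-\ell_{Q,z}(Y_i)|\le o_p(1)(1+|Y_i|^2)$, uniformly in $i$. So $H_n(z)\to H(Q,z)$ in probability. By convexity, the convergence is uniform on compact sets and $\operatorname{dist}(z_n,\mathcal Z(Q))\to0$ in probability. Lemmas 6 and 1 now give the first two assertions.

Since $0$ is a subgradient of $H_n$ at $z_n$, there are $c_i\in[0,1]$ such that
$$\sum_{i:\ \ell_{Q_n,z_n}(Y_i^*)>0}Y_i^*+\sum_{i:\ \ell_{Q_n,z_n}(Y_i^*)=0}c_iY_i^*=0.$$

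Almost surely, no quadric contains $\binom{d+2}2$ of the observations. Indeed, the matrix of the monomials of degree at most two, evaluated at that many observations, is a.s. nonsingular. So the second sum has a bounded number of terms.

The ellipsoid $K(Q_n,z_n)$ contains $0$ and has diameter $O_p(1)$. Hence $\sum_{i\in J_n}Y_i^*=O_p(1)$, which gives the last assertion. ∎

Fix a dense sequence $w_1,w_2,\dots$ in $\mathbb R^d\setminus\{0\}$ with $w_j\ne\pm w_k$ for $j\ne k$. For $m\ge d$, let $\xi(y)$ be the vector of the functions $\sin(w_k\cdot y)$ and $\cos(w_k\cdot y)$, $k\le m$, centered so that $E\xi(Y)=0$. When $P$ is centrally symmetric we omit the cosines, and then $\xi$ does not depend on $P$.

Let $D=E\nabla\xi(Y)$ be the expected Jacobian matrix, and put
$$\zeta=\xi(Y)-DY,\qquad R=E\zeta\zeta^T,\qquad B=E\zeta Y^T,\qquad\Gamma_m=\Sigma-B^TR^{-1}B.$$
The matrix $R$ is nonsingular. This is because the trigonometric functions above, the coordinate functions and the constant $1$ are analytic and linearly independent, and $Y$ has a density.

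**Lemma 8** Assume (D), and let $V\succeq\Gamma_m$. Let $L=(I_d,0)$ be the matrix selecting the first $d$ coordinates of $\xi$, and define
$$A=-B^TR^{-1}+(V-\Gamma_m)^{1/2}LR^{-1/2},\qquad\hat\mu_n=\bar X_n+\frac An\sum_{i=1}^n\xi(X_i-\bar X_n). \tag{4.2}$$
Then $\hat\mu_n$ is translation equivariant, and
$$\sqrt n(\hat\mu_n-\mu)=n^{-1/2}\sum_{i=1}^n(Y_i+A\zeta_i)+o_p(1),\qquad\operatorname{Cov}(Y+A\zeta)=V,$$
where $\zeta_i=\xi(Y_i)-DY_i$. The same holds if $A$ in $\hat\mu_n$ is replaced by a consistent translation invariant estimator.

**Proof** The derivatives of $\xi$ are bounded, so Taylor's formula gives
$$n^{-1}\sum_i\xi(X_i-\bar X_n)=n^{-1}\sum_i\zeta_i+o_p(n^{-1/2})=O_p(n^{-1/2}).$$
This proves the expansion, also for estimated $A$.

The vector $Y-B^TR^{-1}\zeta$ has covariance $\Gamma_m$ and is uncorrelated with $\zeta$. The remaining part of $Y+A\zeta$ is $(V-\Gamma_m)^{1/2}LR^{-1/2}\zeta$, which has covariance $V-\Gamma_m$. ∎

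The next lemma uses the fact that the sample mean can be improved unless the law is normal. This idea goes back to Kagan, Linnik and Rao [7].

**Lemma 9** Assume (D), and suppose that $P$ is not a normal law with $d\le2$. Then there are $m\ge d$ and a rational matrix $Q\succ0$ such that
$$0<p(K_Q)<1,\qquad V(K_Q)\succ\Gamma_m. \tag{4.3}$$

**Proof** By Lemma 6, it is enough to find any $Q\succeq0$ satisfying (4.3). After a linear change of coordinates, which keeps the frequencies dense, we may assume $\Sigma=I$.

Suppose first that $P$ is normal and $d\ge3$. Take $Q=I/\lambda$. By symmetry $0\in\mathcal Z(Q)$, so (2.2) applies. As $\lambda\downarrow0$, $v_d(\lambda)$ has order $\lambda^{1-d/2}$ and tends to infinity. Since $\Gamma_m\preceq I$, (4.3) holds for small $\lambda$.

Now suppose that $P$ is not normal. Let $\psi$ be the characteristic function of $Y$, and let $U$ be the subspace of vectors $h$ such that
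$$h\cdot\nabla\psi(w)+(h\cdot w)\psi(w)=0\quad\text{for all }w. \tag{4.4}$$
Write $W=U^\perp$. Solving (4.4) gives $\psi(w)=e^{-|w_U|^2/2}\psi(w_W)$. Thus $Y_U$ is standard normal and independent of $Y_W$. In particular, $W\ne\{0\}$.

The entries of $Bh=E[\xi(Y)\,h\cdot Y]-Dh$ are, up to sign, the real and imaginary parts of the left side of (4.4) at $w_1,\dots,w_m$. In the symmetric case, the entries belonging to the omitted cosines would be zero. The kernels of $B$ decrease with $m$, and their intersection is $U$. So $\ker B=U$ for large $m$. For such $m$,
$$\Gamma_m=\Gamma_W\oplus I_U\quad\text{with}\quad\Gamma_W\prec I_W.$$

Take $Q=\eta\Pi$, where $\eta\ge0$ and $\Pi$ is the orthogonal projection onto $W$. The convex set $\mathcal Z(Q)$ is invariant under reversing the sign of the $U$-component, so it contains a point of $W$. Hence $K_Q$ is a cylinder in the directions of $U$. If $p(K_Q)>0$, it follows that
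$$V(K_Q)=V_W(\eta)\oplus p(K_Q)^{-1}I_U. \tag{4.5}$$

For $\eta=0$, we have $H(0,z)\ge E\ell_{0,z}(Y)=1=H(0,0)$, so $p(K_Q)=1$. For $\eta>1$, we have $E\ell_{Q,z}(Y)=1-\eta\dim W<0$, so $p(K_Q)<1$. By continuity, there is a largest $\eta_0$ with $p(K_{\eta_0\Pi})=1$, and $V_W(\eta_0)=I_W$.

For $\eta$ slightly larger than $\eta_0$, we therefore have $0<p(K_Q)<1$ and $V_W(\eta)\succ\Gamma_W$. Now (4.5) gives (4.3). ∎

We can now answer the question of the introduction.

**Theorem 3** Assume (D). There is a trimming rule that is proper and calibrated at $P$ if and only if $P$ is not a normal law on $\mathbb R$ or $\mathbb R^2$. When such a rule exists, it can be chosen symmetric in the observations and with ellipsoidal $K_n$. The rule may depend on $P$.

**Proof** Necessity follows from Theorem 2.

For sufficiency, take $m$ and $Q$ from Lemma 9. Define $\hat\mu_n$ by (4.2) with $V=V(K_Q)$, and use the rule (4.1) with $Q_n=Q$. By Lemma 7, the rule is proper and
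$$T_n=V^{-1/2}\sqrt n(\hat\mu_n-\mu)+o_p(1).$$
By Lemma 8 and the central limit theorem, $T_n\to N(0,I)$. ∎

Under symmetry, the dependence on $P$ can be removed, as in adaptive estimation of location [14].

**Theorem 4** For each $d$ there is one trimming rule that is proper and calibrated at every centrally symmetric law on $\mathbb R^d$ satisfying (D), except the normal laws when $d\le2$.

**Proof** Let $(Q_j,m_j)$, $j\ge1$, list all pairs of a rational positive definite matrix and an integer $m\ge d$, with each pair occurring infinitely often.

Fix a law as in the statement. By symmetry, $K_{Q_j}=\{y:y^TQ_jy\le1\}$. Write
$$p^{(j)}=p(K_{Q_j}),\qquad V^{(j)}=V(K_{Q_j}),\qquad\Gamma^{(j)}=\Gamma_{m_j}.$$
Call $j$ *good* if $(Q_j,m_j)$ satisfies (4.3).

Estimate these quantities, and the matrix $A^{(j)}$ given by (4.2) with $V=V^{(j)}$, by replacing the law of $Y$ with the empirical law of the residuals $X_i-\bar X_n$. Set an estimate to zero if it is undefined. The estimates are translation invariant. By Lemma 1 and the law of large numbers, those of $p^{(j)}$ and $\Gamma^{(j)}$ are consistent. So is that of $V^{(j)}$ when $p^{(j)}>0$, and that of $A^{(j)}$ when $j$ is good.

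Let rule $j$ be (4.1) with $Q_n=Q_j$ and with $\hat\mu_n$ given by (4.2), using the estimated $A^{(j)}$. This rule does not depend on $P$. Put $k=\lfloor\sqrt n\rfloor$. For good $j$, Lemmas 7 and 8 show that rule $j$ is proper and that its statistic satisfies
$$T_n^{(j)}=(V^{(j)})^{-1/2}\,n^{-1/2}\sum_{i>k}\big(Y_i+A^{(j)}\zeta_i^{(j)}\big)+o_p(1), \tag{4.6}$$
since the first $k$ summands are negligible.

Let $\hat\jmath$ be the least $j\le n$ for which the estimates computed from $X_1,\dots,X_k$ alone satisfy
$$1/j<\hat p^{(j)}<1-1/j,\qquad\hat V^{(j)}-\hat\Gamma^{(j)}\succ I/j. \tag{4.7}$$
Apply rule $\hat\jmath$ to the whole sample. If there is no such index, keep all the data. This defines a rule satisfying (C) and (E).

By Lemma 9 and the repetition of the pairs, some $j^*$ satisfies the population version of (4.7). It passes the test with probability tending to one. Each $j<j^*$ that is not good fails with probability tending to one. So, with probability tending to one, $\hat\jmath$ is one of the finitely many good indices $j\le j^*$. In particular, the rule is proper.

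For each of these indices, the main term in (4.6) is independent of $\hat\jmath$ and converges in law to $N(0,I)$. Summing over the possible values of $\hat\jmath$ gives $T_n\to N(0,I)$. ∎

## 5 An Example

Let $P$ be a nondegenerate normal law with unknown mean and covariance, and let $\hat\Sigma$ be the covariance matrix of the whole sample. Fix $\lambda>0$ and use the rule (4.1) with
$$\hat\mu_n=\bar X_n,\qquad Q_n=\hat\Sigma^{-1}/\lambda.$$
This rule is affine invariant. It keeps the data in a Mahalanobis ellipsoid, shifted so that the sample mean is preserved up to $O_p(1/n)$. By Lemma 7 and (2.2),
$$p_n\to F_d(\lambda)\ \text{in probability},\qquad T_n\to N\big(0,v_d(\lambda)^{-1}I\big)\ \text{in distribution}. \tag{5.1}$$

For $d=1$, (5.1) shows that the bound in Theorem 2(ii) is attained. Numerically, $v_1=0.799$ when 5% of the data are deleted, and $v_1=0.692$ when 10% are deleted. So every rule satisfying (C) and (E) that deletes 5% of a normal sample raises the asymptotic size of the two-sided 5% $t$-test to at least 7.9%. Deleting 10% raises it above 10%.

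For $d=2$, Theorem 2 shows that no choice of $\lambda$ gives calibration, and that no other proper convex rule does either.

For $d\ge3$, we have $v_d(\lambda)\to\infty$ as $\lambda\downarrow0$. On the other hand, as $\lambda\to\infty$,
$$\frac{F_d(\lambda)-F_{d+2}(\lambda)}{1-F_d(\lambda)}\sim\frac\lambda d,$$
so $v_d(\lambda)<1$ for large $\lambda$. Hence the equation
$$F_{d+2}(\lambda)=F_d(\lambda)^2$$
has a positive root. With this $\lambda$, the rule is proper and calibrated at every nondegenerate normal law on $\mathbb R^d$. Solving the equation numerically gives the following kept fractions.

| $d$ | 3 | 4 | 10 | 20 |
|---|---|---|---|---|
| $F_d(\lambda)$ | 0.16 | 0.41 | 0.89 | 0.986 |

In dimension ten, for instance, this rule discards about 11% of a normal sample. Hotelling's test on the remaining observations then has asymptotically the correct size at every level.
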